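# Limited Look-Ahead in Multi-Armed Bandits with Switching Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—The value of looking ahead in the discounted $N$-armed bandit problem with switching penalties is studied. Depth is counted in branches, as proposed by Asawa and Teneketzis: a branch operates one machine until its switching index is achieved. It is shown that a fixed depth gives any prescribed accuracy, whatever the discount factor and the penalty.**

**With a switching cost, the worst-case normalized loss of the best $n$-branch rule is of order $\min\{1,N/n^2\}$. With a switching delay, it is of order $\min\{1,(N/n^2)^{2/3}\}$. Both orders are established up to logarithmic factors for general Markovian machines, and the first up to constants for deterministic machines. Delays therefore require substantially more foresight than costs.**

## I. Introduction

In the multi-armed bandit problem, one server is shared among $N$ independent machines so as to maximize an expected discounted reward. When the server moves freely, it is optimal to operate a machine of largest Gittins index [1]. A machine's future then matters only up to the stopping time that achieves its index. When each move incurs a penalty, no index rule is optimal [2], and the more distant future becomes relevant.

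Asawa and Teneketzis [3] introduced switching indexes for costs and for delays. For deterministic machines, they arranged the decisions in a tree whose branches end when an index is achieved. They gave sufficient conditions for optimality that inspect one or two branches, and suggested inspecting more. This raises a question that appears not to have been considered: *how much can be guaranteed by any rule that sees $n$ branches ahead?*

General bounds for rolling-horizon control decay like $\beta^h$, where $\beta$ is the discount factor and $h$ is the number of periods foreseen [4], [5]. A branch may last only one period, so these bounds give nothing uniform in $\beta$. For online convex optimization with switching costs, Lin *et al.* [6] obtain a competitive ratio $1+O(1/h)$, with a constant that depends on the switching cost. The idea of paying for a reset between planning windows is borrowed from that literature.

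For bandits with switching costs, Niño-Mora [7] gives a faster index algorithm and evaluates the index rule numerically. Guha and Munagala [8] and Li and Liu [9] prove constant-factor guarantees for budgeted and target-reaching variants. None of these bandit results relates accuracy to look-ahead depth.

Let rewards be normalized so that their discounted total lies in $[0,1]$. This paper makes three contributions.

i) It shows that, with a switching cost, the problem nearly decomposes across levels of the Gittins index.

ii) It shows that, with a switching cost, the depth needed to guarantee a small loss $\alpha$ is of order $N^{1/2}\alpha^{-1/2}$, up to logarithmic factors.

iii) It shows that, with a switching delay, the corresponding order is $N^{1/2}\alpha^{-3/4}$.

The upper bounds hold for stochastic machines, and the lower bounds use only deterministic ones. The results concern the information a rule needs, not its running time.

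Section II formulates the problem and develops the common tools. Switching costs are treated in Section III and switching delays in Section IV. Section V concludes.

## II. The Bandit Problem with Limited Look-Ahead

### A. Problem Formulation

There are $N\ge2$ independent machines. Each is a countable-state Markov chain with rewards $r(x)\in[0,1]$, and is frozen when not operated. Put $\varepsilon=1-\beta$. An operation in state $x$ at time $t$ contributes $\varepsilon\beta^t r(x)$.

A *run* is a maximal sequence of consecutive operations of one machine. Every run, including the first, requires a setup.

- In the *cost problem*, a setup at time $t$ contributes $-C\beta^t$, where $C>0$.
- In the *delay problem*, a setup takes an independent number $D$ of unrewarded periods. We write $q=E\beta^D$ and $p=1-q\in(0,1)$.

Let $V^*$ be the optimal value over all policies that know the chains completely.

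For one machine, let $g(x)$ be the Gittins index, let $T_\lambda=\inf\{t\ge0:g(x_t)\le\lambda\}$, and define

$$\Phi(x,\lambda)=\sup_{\tau\ge0}E_x\sum_{t<\tau}\varepsilon\beta^t\,(r(x_t)-\lambda). \tag{2.1}$$

The *mass* of a stretch of $\tau$ operations is $1-E\beta^\tau$, conditional on its starting state. The *excursion* from $x$ lasts until the first $t\ge1$ with $g(x_t)\le g(x)$. We use the following standard facts [1], [10], [11]:

- The supremum in (2.1) is attained at $T_\lambda$, and it vanishes if and only if $g(x)\le\lambda$.
- The expected discounted reward of the excursion from $x$ is $g(x)$ times its mass.
- Without penalties, operating a machine of largest Gittins index is optimal.

The *switching index* $\nu(x)$ of [3] is the solution $\nu$ of

$$\Phi(x,\nu)=C\quad\text{(cost)},\qquad q\,\Phi(x,\nu)=p\,\nu\quad\text{(delay)}. \tag{2.2}$$

The *branch* from $x$ lasts until the first $t\ge1$ with $g(x_t)\le\nu(x)$. Let $\tau_1,\tau_2,\dots$ be the ends of successive branches, and let $\nu_1,\nu_2,\dots$ be the switching indexes at their beginnings. Set $\beta^\infty=0$, and set $\nu_j=0$ if branch $j$ never begins.

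The *$n$-branch view* of a machine is the joint law, from its current state, of $\tau_1,\dots,\tau_n$, the states up to $\tau_n$, and the rewards before $\tau_n$. An *$n$-branch rule* decides, possibly at random, from $\beta$, the penalty, the history, and the views of all machines seen so far. It may switch at any time. An excursion that begins inside a branch ends within it, so a one-branch view already determines the current Gittins index and the mass of the current excursion.

The *loss* of a rule is $V^*$ minus its value. Define

$$L_c(N,n)=\inf_{n\text{-branch rules}}\ \ \sup_{\text{machines},\,\beta,\,C}\ \text{loss},$$

and define $L_d(N,n)$ likewise for delays. A superscript "det" restricts the supremum to deterministic machines. These quantities are at most 1, by the rule that never switches.

*Remark:* The tree of [3] also has shorter branches that achieve the Gittins index, and it changes machine between switching branches. Counting depth in that tree changes $n$ by at most a factor of two. The structural theorems of [3] are not used below.

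### B. Preliminary Analysis

We use the usual interpretation of discounting as termination. Attach an independent *mark*, with probability $\varepsilon$, to each operation along each machine's own trajectory. The first marked operation performed is *fatal*: it ends the process and pays its reward $r^*$. In the cost problem, the value of a policy is $Er^*$ minus $C$ times the expected number of setups. In the delay problem, each setup ends the process with probability $p$ and pays zero.

Consider a stretch of one machine's trajectory that begins in state $y$ and ends at a stopping time. Condition on that machine's past, on the other machines, and on the policy's randomization. The number of operations that the policy would make in the stretch, if none were marked, is then a stopping time. Hence, under this conditioning,

$$E\big[(r^*-\lambda)\,1(\text{the fatal operation is in the stretch})\big]\le\Phi(y,\lambda)\le(g(y)-\lambda)^+. \tag{2.3}$$

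***Lemma 2.1:*** Suppose that the initial Gittins index is at most $\nu_0\le1$.

i) In the cost problem, for every $\delta>0$,
$$E\big[\beta^{\tau_n}1(\nu_n\ge\nu_0-\delta)\big]\le e^{-n^2C/\delta}.$$

ii) In the delay problem, $E[\beta^{\tau_n}\nu_n]\le e^{-2n\sqrt p}$.

*Proof:* Branch $j$ begins in a state $y$ with $g(y)\le\nu_{j-1}$. Its mass $m_j$ and its index $\nu_j$ are known at that time, and

$$\Phi(y,\nu_j)\le(\nu_{j-1}-\nu_j)\,m_j. \tag{2.4}$$

i) By (2.2) and (2.4), $m_j\ge C/(\nu_{j-1}-\nu_j)$. If $\tau_n<\infty$ and $\nu_n\ge\nu_0-\delta$, the Cauchy–Schwarz inequality gives $\sum_{j\le n}m_j\ge n^2C/\delta$. Since $(1-m)e^m\le1$, successive conditioning gives $E[\beta^{\tau_n}\exp(\sum_{j\le n}m_j)]\le1$. The claim follows.

ii) Put $z=p+qm_j$. By (2.2) and (2.4), $\nu_j\le\nu_{j-1}(z-p)/z$. Therefore

$$(1-m_j)\nu_j\le\frac{1+p-z-p/z}{q}\,\nu_{j-1}\le\frac{1-\sqrt p}{1+\sqrt p}\,\nu_{j-1}\le e^{-2\sqrt p}\,\nu_{j-1}.$$

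Successive conditioning completes the proof. □

Thus every branch either consumes discounted time or lowers the index.

***Lemma 2.2:*** At time 0, replace all rewards beyond the $n$-branch views by zero, and follow an optimal policy for the resulting instance. In either problem, this rule loses at most $\sum_iE[\beta^{\tau_n^i}(\nu_n^i)^+]$, where $i$ ranges over the machines.

*Proof:* By (2.3) with $\lambda=0$, this sum bounds the contribution of the deleted rewards to any policy. Restoring them cannot lower the value of the rule. □

### C. A Machine That Conceals Its Future

Both lower bounds use the following deterministic reward sequence, called a *screen of size $k$*, where $k\ge n$:

1) a *plateau* of $k^2$ rewards equal to $1/4$;
2) $k+1$ *steps* of $8(k+1)$ operations each, with reward $\frac14-\frac{j}{8(k+1)}$ in step $j$;
3) an infinite *tail* with reward $\theta/8$, where $\theta\in\{0,1\}$.

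The first two parts have total length at most $33k^2$.

In the instances below, all reward sequences are nonincreasing, so Gittins indexes equal current rewards. Machine 1 ends with a screen, and nothing else depends on $\theta$. Let $S$ be the number of positive rewards of all machines, excluding the tail. We take

$$\varepsilon=a/S,\qquad a=10^{-11},\qquad\text{and either }C=\varepsilon/4\text{ or }D=1. \tag{2.5}$$

In particular, $\beta^{2S}\ge1/2$. Let $T\le\infty$ be the time at which the plateau is completed.

***Lemma 2.3:*** For any fixed outcome of its randomization, an $n$-branch rule makes the same decisions before $T$ for $\theta=0$ and for $\theta=1$.

*Proof:* Let $x$ be a state of machine 1 no later than the beginning of step $j\le k$, and let $\lambda$ be the reward in step $j+1$. Step $j$ alone gives $\Phi(x,\lambda)\ge\varepsilon\beta^S$. By (2.2) and (2.5), $\nu(x)\ge\lambda\ge1/8$. The branch from $x$ therefore does not depend on $\theta$, and it ends by the end of step $j$. By induction, every view seen before $T$ ends by step $n$ and is independent of $\theta$. □

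A schedule yields a sequence of rewards $r_t$, with $r_t=0$ during delays. Let $G_\theta$ be the value of taking all available rewards in nonincreasing order without penalties, and put

$$F_\theta=G_\theta-\sum_t\varepsilon\beta^tr_t.$$

Consider two non-tail operations with different rewards, both at least $1/8$. Call them *inverted* if the lower one is performed and the higher one is performed later or never. Let $I$ be the sum of the reward differences over all inverted pairs.

***Lemma 2.4:*** Every schedule satisfies

$$F_\theta\ge\tfrac12\varepsilon^2I+\theta\sum_t\varepsilon\beta^t\left(\tfrac18-r_t\right)^+. \tag{2.6}$$

Suppose that all $S$ rewards are at least $1/8$, and that a schedule collects them with $s$ unrewarded periods interspersed and then collects the tail. Then

$$F_\theta\le\varepsilon^2(I+sS)+\theta\varepsilon s/8. \tag{2.7}$$

*Proof:* Write
$$\sum_t\varepsilon\beta^tr_t=\int_0^1\sum_{t:\,r_t>\lambda}\varepsilon\beta^t\,d\lambda.$$
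The sorted order maximizes every integrand. For $\lambda<\theta/8$, its integrand is 1. These levels give the terms containing $\theta$.

At any other level, at most $S$ rewards exceed $\lambda$. Let $e_j$ be the number of periods with reward at most $\lambda$ that precede the $j$th of these to be collected, with $e_j=\infty$ for those never collected. The shortfall at this level is $\sum_j\varepsilon\beta^{j-1}(1-\beta^{e_j})$. It lies between $\frac12\varepsilon^2\sum_j\min(e_j,S)$ and $\varepsilon^2\sum_je_j$. Integration over $\lambda$ gives both bounds. □

## III. Look-Ahead with Switching Cost

### A. Decomposition by Index Levels

Fix levels $1=\lambda_0>\dots>\lambda_K=0$, and put $\delta_k=\lambda_{k-1}-\lambda_k$. For $k<K$, *band $k$* of a machine consists of its operations from $T_{\lambda_{k-1}}$ up to, but excluding, $T_{\lambda_k}$. Band $K$ contains the rest. Let

$$d_k=\beta^{\sum_iT^i_{\lambda_k}},\qquad d_0=1.$$

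In the *band-$k$ problem*, the machines start in the states in which they enter band $k$, and only operations in that band are available. Rewards are reduced by $\lambda_k$, every run costs $C$, and the server may stop at any time. Let $U_k$ be its optimal value, a function of the entry states. If some machine never enters the band, then $d_{k-1}=0$ and $U_k$ is immaterial.

***Lemma 3.1:*** For arbitrary machines,

$$V^*\le\sum_{k=1}^KE\Big[\delta_k(1-d_{k-1})+d_{k-1}\big(U_k+NC\,1(k>1)\big)\Big]. \tag{3.1}$$

*Proof:* Fix a policy. Assign each setup to the band of the first operation of its run, and let $s_k$ setups be assigned to band $k$. If the fatal operation lies in band $J$, define

$$Y_k=(r^*-\lambda_k)1(J=k)+\delta_k1(J<k)-Cs_k.$$

Since $\lambda_J=\sum_{k>J}\delta_k$, the policy's value is $\sum_kEY_k$.

Condition on the trajectories and marks of all machines in the bands before $k$, including the entry states to band $k$. There are two cases.

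a) Some operation in those bands is marked. All entry states have index at most $\lambda_{k-1}$, so (2.3) gives $E[(r^*-\lambda_{k-1})1(J=k)]\le0$. The conditional expectation of $Y_k$ is thus at most $\delta_k$.

b) No operation in those bands is marked, so $J\ge k$. Delete from the policy all operations outside band $k$. Earlier bands are fixed by the conditioning. Later bands can be simulated, because a machine enters them only after completing band $k$. A simulated mark is treated as an instruction to stop. The result is a randomized policy for the band-$k$ problem.

For each machine, at most one original run starts in an earlier band and enters band $k$. The new policy therefore has at most $s_k+N\,1(k>1)$ runs. The conditional expectation of $Y_k$ is at most $U_k+NC\,1(k>1)$.

Given the trajectories, case b) has probability $d_{k-1}$. This proves (3.1). □

Now consider a policy that completes each band on all machines before starting the next. Let $\hat U_k$ be its value in the band-$k$ problem. The same expansion shows that its total value is at least

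$$\sum_{k=1}^KE\big[\delta_k(1-d_{k-1})+d_{k-1}\hat U_k\big]. \tag{3.2}$$

Comparison with (3.1) shows that the bands can be planned separately, at a price proportional to $NC$ per band.

### B. Analysis

***Lemma 3.2:*** For $n\ge3$,

$$L_c(N,n)\le\frac{(1+8\ln n)N}{n^2},\qquad L_c^{\rm det}(N,n)\le\frac{N}{(n-2)^2}.$$

*Proof:* We use the following rule in band $k$. It solves the band-$k$ problem restricted to the views available when the band begins, and follows the solution until it stops. If $k<K$, it then completes the band with one run on each unfinished machine. If $k=K$, it stays with one machine forever. These final runs have nonnegative expected reduced reward, and their setups cost at most $NC$.

i) *Stochastic machines.* If $C\ge2\ln n/n^2$, Lemmas 2.1 and 2.2 already give a loss of at most $N/n^2$.

Otherwise, take $K=\lceil2\ln n/(n^2C)\rceil$ bands of equal width $\delta=1/K$. Operations beyond the views can be simulated, as in the proof of Lemma 3.1. By (2.3) and Lemma 2.1, excluding them lowers $U_k$ by at most

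$$\sum_iE\big[\beta^{\tau_n^i}(\nu_n^i-\lambda_k)^+\big]\le N\delta e^{-n^2C/\delta}\le N\delta/n^2.$$

Thus $\hat U_k\ge U_k-N\delta/n^2-NC$. By (3.1) and (3.2), the loss is at most $N/n^2+2NCK$. Finally, $K\le4\ln n/(n^2C)$.

ii) *Deterministic machines.* When band $k$ begins, choose $\lambda_k=\max(0,\max_i\nu_n^i)$ from the current views. Every positive reward in the band is then visible. By (2.4), $\delta_k\ge C$ unless $\lambda_k=0$, so there are finitely many bands. If a band with $\lambda_k>0$ never ends, set the next level to zero.

If $\lambda_1=0$, the rule of Lemma 2.2 loses nothing. Otherwise, a machine is already set up when the last band begins, so $\hat U_K\ge U_K$.

For $k<K$, consider a machine with $\nu_n=\lambda_k$, and let $y$ be its state at $\tau_{n-2}$. Then

$$\nu_{n-2}-\lambda_k\ge\Phi(y,\lambda_k)>\Phi(y,\nu_{n-1})=C.$$

From any earlier state $x$ in the band, the passage to $y$ has reward rate at least $\nu_{n-2}$, because it attains $\Phi(x,\nu_{n-2})\ge0$. Hence $\Phi(x,\lambda_k)$ is at least a convex combination of $\nu_{n-2}-\lambda_k$ and $\Phi(y,\lambda_k)$, and so exceeds $C$. An optimal band policy therefore does not stop before this machine reaches $y$.

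By Lemma 2.1, both $d_k$ and the discount factor applied to the final setups of band $k$ are at most $\exp(-(n-2)^2C/\delta_k)$. Using (3.1), (3.2), and $e^{-x}\le1/(2x)$, we bound the loss by

$$2NC\sum_{k<K}e^{-(n-2)^2C/\delta_k}\le\frac{N}{(n-2)^2}\sum_k\delta_k=\frac{N}{(n-2)^2}.\qquad\square$$

***Lemma 3.3:*** There is an absolute constant $c>0$ such that $L_c^{\rm det}(N,n)\ge c\min\{1,N/n^2\}$.

*Proof:* Let $k=\max(n,\lceil\sqrt N\rceil)$. Machine 1 is a screen of size $k$ with its first reward raised to $1/2$. This change does not affect Lemma 2.3. Every other machine has rewards $1,\frac1{16},0,0,\dots$. Then $S\le35k^2$. Choose $\varepsilon$ and $C$ by (2.5).

Fix the rule's randomization. Let $w$ be the number of operations before $T$ with reward at most $1/16$. Among machines $2,\dots,N$, let $n_0$ be the number not operated before $T$, and $n_1$ the number operated exactly once. These numbers do not depend on $\theta$, and

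$$w+n_0+n_1\ge N-1. \tag{3.3}$$

i) *Let $\theta=1$.* Subtract each machine's first setup from its first reward, and forgive all other setups. The first rewards become $1/4$ for machine 1 and $3/4$ for the others. The sorted order is feasible and incurs no forgiven setup, so the loss is at least $F_1$.

The first $\min(w,N)$ low rewards occur before time $2S$. If $T<\infty$, each unoperated machine's first reward is inverted with the whole plateau, so $I\ge n_0k^2/2$. By (2.6), the loss is at least $\varepsilon N/32$ if $w\ge N$. If $w<N$, then $T<2S$, and the loss is at least

$$\frac{\varepsilon w}{32}+\frac{\varepsilon^2k^2n_0}{4}\ge\frac{a\varepsilon}{140}(w+n_0). \tag{3.4}$$

ii) *Let $\theta=0$ and $w<N$.* The loss is the discounted sum of the nonnegative amounts by which the rule's decisions fall short in the optimality equation.

Consider the instant at which the rule leaves a machine counted in $n_1$. Let $W$ be the optimal value at that instant if the machine's remaining reward were zero. Then $0\le W\le\varepsilon S\le1/32$. A later return earns at most $\varepsilon/16<C$, so it is never optimal, and leaving is worth at most $W$. Staying for one period is worth

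$$\varepsilon/16+\beta W\ge W+\varepsilon/32.$$

All these instants precede $2S$, so the loss is at least $\varepsilon n_1/64$.

By (3.3) and (3.4), the losses in the two instances always sum to at least $a\varepsilon(N-1)/140$. Average over the randomization and use $\varepsilon\ge a/(35k^2)$. □

Lemmas 3.2 and 3.3 give the main result for costs.

***Theorem 3.1:*** There is an absolute constant $c>0$ such that, for all $N\ge2$ and $n\ge3$,

$$c\min\Big\{1,\frac N{n^2}\Big\}\le L_c^{\rm det}(N,n)\le\min\Big\{1,\frac N{(n-2)^2}\Big\},$$

and

$$L_c^{\rm det}(N,n)\le L_c(N,n)\le\frac{(1+8\ln n)N}{n^2}.$$

*Remarks:*

1) For the deterministic two-armed problem of [3], the best guarantee is of exact order $n^{-2}$. In particular, no tests of fixed depth can always identify an optimal decision.

2) The dependence on $N$ is unavoidable even though the rule sees $n$ branches of every machine. One concealed tail can spoil a decision on each of the other machines.

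## IV. Look-Ahead with Switching Delay

### A. A Rule for Short Delays

The next lemma uses Weber's accounting by prevailing charges [10].

***Lemma 4.1:*** In the delay problem, some one-branch rule loses at most $5(Np)^{2/3}$.

*Proof:* We may assume $Np\le1$. Put $K=\lceil(Np)^{-1/3}\rceil$ and $\eta=1/(NK)$, and partition $[0,1]$ into $K$ intervals of equal length.

Divide each machine's trajectory into successive excursions. Their starting indexes are nonincreasing. Group the excursions into *blocks* as follows. A block contains a first excursion. It takes in further excursions for as long as their indexes stay in the same interval and their masses, excluding that of the first, total at most $\eta$.

The rule repeatedly performs one whole block of a machine with the largest Gittins index. This requires only one-branch views.

First ignore the delays. Let $Z_i$ be the starting index of the excursion containing machine $i$'s first mark, and let $\bar Z_i$ be the starting index of its block. Without penalties, the optimal value is $E\max_iZ_i$, which is at least $V^*$. Our rule earns $EZ_J$, where $J$ is the machine on which the fatal operation occurs.

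Put $M_i=\max_{j\ne i}Z_j$. The selection rule gives $M_J\le\bar Z_J\le Z_J+1/K$. Therefore

$$E\big[\max_iZ_i-Z_J\big]\le\frac1K\sum_iP(Z_i<M_i\le\bar Z_i).$$

For fixed $z$, at most one block of machine $i$ starts at or above $z$ and contains excursions starting below $z$. Those excursions are identifiable when they begin, and their total mass is at most $\eta$. Thus $P(Z_i<z\le\bar Z_i)\le\eta$. Since $M_i$ is independent of machine $i$, the displayed difference is at most $N\eta/K=K^{-2}$.

We next count the blocks begun before termination. At most $NK$ are the first of their machine in their interval. For any other block, combine its first excursion with the non-first excursions of the same machine's preceding block. These groups are disjoint, and each has mass greater than $\eta$. The expected total mass of all excursions begun is 1, because exactly one is fatal. The expected number of blocks is therefore at most $NK+1/\eta=2NK$.

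Restoring the delays loses at most $p$ per block. The total loss is at most $K^{-2}+2NKp\le5(Np)^{2/3}$. □

### B. Analysis

***Lemma 4.2:*** There is an absolute constant $c>0$ such that $L_d^{\rm det}(N,n)\ge c\min\{1,(N/n^2)^{2/3}\}$.

*Proof:* Put $A=10^4$, and let $K$ be the least positive multiple of 96 with $ANK^3\ge n^2$. Set $h=AK^2$ and $B=NKh$.

Every machine begins with $K$ *stages* of $h$ operations each. The reward in stage $j$ is $1-j/(2K)$. Afterwards, machine 1 has a screen of size $k=\lceil\sqrt B\rceil$, and the others yield zero. Take $D=1$ and $\varepsilon$ as in (2.5). We have $B\le S\le67B$, and hence

$$128\,SNK\le N^2h^2\le A\,SNK. \tag{4.1}$$

Fix the rule's randomization, and let $z$ be the number of unrewarded periods before $T$. By Lemma 2.3, $z$ does not depend on $\theta$. There are two possibilities.

i) *Suppose $z\ge NK/12$.* Take $\theta=1$. The first $NK/12$ unrewarded periods precede time $2S$, so (2.6) gives $F_1\ge\varepsilon NK/192$ for the rule.

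Compare it with a schedule of $K/96$ rounds. In each round, machines $N,\dots,1$ perform 96 stages each. After the last round, machine 1 continues forever. This schedule has $s=NK/96$ setups. Inversions occur only within rounds, so

$$I\le\frac K{96}(96Nh)^2\,\frac{48}K=4608\,N^2h^2.$$

By (2.7) and (4.1), this schedule satisfies

$$F_1\le\varepsilon NK\Big[a(4608A+1)+\frac1{768}\Big]\le\frac{\varepsilon NK}{384}.$$

The rule therefore loses at least $\varepsilon NK/384$.

ii) *Suppose $z<NK/12$.* Take $\theta=0$. Now $T$ is finite, and fewer than $NK/12$ runs begin before $T$.

Group each machine's stages into consecutive triples. Of these $NK/3$ triples, fewer than $NK/12$ are interrupted before $T$. Thus at least $NK/4$ triples are either performed within a single run or untouched at $T$.

Consider a triple performed within a single run, and any other machine. During that run, the other machine has either completed at least half of the corresponding middle stage, or has at least half of it left. In the first case, the completed operations are inverted with the triple's first stage. In the second, the remaining operations are inverted with its last stage. Summing over the other machines, the triple contributes at least

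$$(N-1)\,\frac{h^2}2\,\frac1{2K}\ge\frac{Nh^2}{8K}$$

to $I$. An untouched triple is inverted with the plateau and contributes at least $3hk^2/4$, which is larger.

No pair is counted twice. Indeed,each pair of the first kind consists of an outer stage of the chosen triple and a middle stage of another machine. Hence $I\ge N^2h^2/32$. By (2.6) and (4.1), the rule has $F_0\ge2\varepsilon^2SNK$.

The schedule that performs one stage per machine per round has $I=0$ and $NK$ setups. By (2.7), it has $F_0\le\varepsilon^2SNK$. The rule therefore loses at least $\varepsilon^2SNK=a\varepsilon NK$.

In either case, the losses in the two instances sum to at least

$$a\varepsilon NK\ge\frac{a^2}{67AK^2}.$$

Average over the randomization and use $K\le96+(n^2/(AN))^{1/3}$. □

***Theorem 4.1:*** There is an absolute constant $c>0$ such that, for all $N\ge2$ and $n\ge3$,

$$c\min\Big\{1,\Big(\frac N{n^2}\Big)^{2/3}\Big\}\le L_d^{\rm det}(N,n)\le L_d(N,n)\le5\Big(\frac{N\ln^2n}{n^2}\Big)^{2/3}.$$

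*Proof:* The lower bound is Lemma 4.2. If $p\le(\ln n/n)^2$, the upper bound follows from Lemma 4.1. Otherwise, Lemmas 2.1 and 2.2 give a loss of at most $\min\{1,N/n^2\}\le(N/n^2)^{2/3}$. □

The difference between Theorems 3.1 and 4.1 has a simple interpretation. A switching cost has a known price, so each visible band can be planned correctly, and errors arise mainly at its boundaries. A delay postpones every future reward, including those not yet visible. Its price is therefore unknown, and a rule can switch at the wrong frequency throughout the visible part of the problem.

## V. Conclusions

Measuring look-ahead in switching-index branches yields guarantees that do not depend on the discount factor, the penalty, or the number of states. Up to logarithmic factors, a small loss $\alpha$ requires $N^{1/2}\alpha^{-1/2}$ branches under a cost and $N^{1/2}\alpha^{-3/4}$ branches under a delay. The two penalties have parallel index formulas, but they demand different amounts of foresight, even for two deterministic machines.

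The order is exact for deterministic machines with a switching cost. A factor $\ln n$ remains between the bounds for stochastic machines with a cost, and a factor $(\ln n)^{4/3}$ remains for delays.
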